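\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\CI}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\new}{\mathrm{new}}
\newcommand{\hz}{\widehat\zeta}
\newcommand{\Px}{\mathrm{Pr}_{\mathbf x}}

\title{Conformalized Regression for Bounded Outcomes\\ with Exponentially Accurate Conditional Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction intervals based on quantile residuals are marginally valid for bounded outcomes. Their conditional coverage is known to converge to the nominal level when the limiting score distribution does not depend on the covariates. We construct randomized quantile residuals with much stronger guarantees. The resulting interval has exact marginal coverage under exchangeability. It is asymptotically conditionally valid for i.i.d.\ data from any distribution with a continuous conditional response, however wrong the regression model is. When the model is correct and the design is non-degenerate, the conditional coverage error is at most $Ce^{-cn}$ at every covariate value, and the interval is within $O(n^{-1/2})$ of the oracle interval. The results hold for analytic regression models, including beta and heteroscedastic logit-normal regression, and require neither a pivot nor replicated covariates. The exponential order is optimal for this class of models, whereas split conformal prediction with the usual quantile residual can have error at least of order $1/n$.
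\end{abstract}

\noindent\textbf{Keywords:} Bernoulli factory, Beta regression, Conditional coverage, Conformal prediction, Residuals

\section{Introduction}\label{sec:intro}

Rates and proportions are commonly modelled by beta regression \citep{ferrari} or by normal regression on the logit scale. \citet{wu} combine these models with conformal prediction \citep{vovkbook}, taking the quantile residual of \citet{dunn} as the non-conformity score. Their intervals are marginally valid under exchangeability. Their main result, Proposition~2, states that
\begin{equation}\label{eq:old}
\Pr\{Y_\new\in\CI(X_\new)\mid X_\new=x\}=1-\alpha+o(1),
\end{equation}
with an inequality for the convex hull of the full conformal set. It rests on three conditions, called C1--C3 there: the fitted distribution function converges uniformly, the limiting score has a positive density near its $(1-\alpha)$-quantile, and the distribution of that score near the quantile is the same at $x$ as on average over the sample. The last condition is automatic for a correct model and restrictive otherwise. No rate is given.

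Non-trivial finite-sample conditional validity is impossible without assumptions \citep{vovk2012,lei}, but rates are known when the conditional distribution can be estimated. For the distributional conformal approach of \citet{cherno}, \citet{eck} obtain convergence to the oracle region at rate $\sqrt{\log n/n}$ in parametric models. \citet{plassier}, \citet{laplante} and \citet{min} give finite-sample bounds on the conditional coverage error of general scores. These bounds are of first order in the estimation error, so in a regular parametric model they give $n^{-1/2}$ at best. Outside conformal prediction, bootstrap calibration reduces the coverage error of a plug-in interval from $O(n^{-1})$ to $O(n^{-2})$ \citep{beran}, and each further bootstrap iteration gains a fixed power of $n$ \citep{hall}. The Gaussian linear model has an exact interval because it has a pivot \citep[see][]{tbr}. These classical intervals have no guarantee when the model is wrong.

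In this work, we construct a single conformal interval that keeps distribution-free marginal validity and improves \eqref{eq:old} in two ways. Under a correct analytic model, the error $o(1)$ becomes $Ce^{-cn}$, uniformly in $x$ and conditionally on all the covariates. For i.i.d.\ data, \eqref{eq:old} holds at almost every $x$ without any of C1--C3. The exponential bound is the main contribution. To our knowledge, no super-polynomial rate was available for beta or heteroscedastic logit-normal regression, even without the requirement of marginal validity. We also prove a lower bound of the same exponential order in a truncated beta regression model.

The construction builds on several known ideas. We use the fast Bernoulli factory of \citet{nacu}, a refinement of \citet{keane}, together with their device of sampling one term of a power series. Our residuals are independent for the same reason as online conformal $p$-values \citep{vovkbook} and conditional probability integral transforms \citep{oreilly}. Ranks are converted into a predictive distribution as in \citet{vovkcpd}. Consistency under misspecification comes from shrinking cells, as in \citet{lei} and \citet{vovkuniv}, and would not be new by itself. There are two new steps. The first runs a Bernoulli factory on regression data in which no two responses need have the same law. The second uses its output to give the calibration and test residuals a common law, in a way that preserves marginal validity when the model fails.

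Section~\ref{sec:models} introduces the models and Section~\ref{sec:cp} the procedure. Section~\ref{sec:theory} states the guarantees and the lower bounds, and Section~\ref{sec:disc} discusses their limitations. Proofs are in Appendix~\ref{app}.

\section{Analytic Regression Models for Bounded Outcomes}\label{sec:models}

We observe $(Y_i,X_i)\in(0,1)\times\R^p$, $i=1,\dots,n$, and wish to predict $Y_\new$ from $X_\new$. The working model has density $f(y;\zeta,x)$ and distribution function $F(y;\zeta,x)$. The parameter $\zeta$ ranges over a compact convex set $\Delta\subset\R^d$ with non-empty interior. Let $\Delta_\rho$ be the set of points of $\mathbb C^d$ at Euclidean distance less than $\rho$ from $\Delta$. We assume the following throughout. Both assumptions concern the working model only.

\begin{itemize}
\item[A1.] For some $\rho>0$, $f$ extends to a continuous function on $(0,1)\times\Delta_\rho\times\R^p$ that is holomorphic in its second argument. For some continuous integrable function $H$ on $(0,1)$,
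\[
|f(y;z,x)|\le H(y),\qquad |f(y;z,x)-f(y;z,x')|\le H(y)\|x-x'\|_\infty .
\]
\item[A2.] For every compact $J\subset(0,1)$, $f$ is bounded away from zero on $J\times\Delta\times\R^p$.
\end{itemize}

Call a function $g$ on $\Delta_\rho$ \emph{admissible} if it is bounded, holomorphic and real at real points, and write $\|g\|=\sup_{\Delta_\rho}|g|$. For an interval $E$, the function $z\mapsto\int_Ef(y;z,x)\,dy$ is admissible, has norm at most $K=\int_0^1H$, and is identically $1$ when $E=(0,1)$. The reality and the last property extend from $\Delta$ to $\Delta_\rho$ by the identity theorem. By Cauchy's estimate, the derivatives $\partial_jF$ in the parameter are bounded on $\Delta$ by $K_1=K/\rho$.

In the examples below, $\zeta=(\theta,\eta)$, and $\tilde x$ consists of an intercept and the covariates clipped to a fixed bounded box. Clipping has no effect for bounded covariates, which is the setting in which \citet{wu} verify their condition C1. Models with constant dispersion are obtained by omitting the slopes in $\eta$.

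\subsection{Beta Regression}
The response has the beta distribution with shape parameters $\mu\phi$ and $(1-\mu)\phi$, where $\mu=\expit(\tilde x^\top\theta)$ and $\phi=\exp(\tilde x^\top\eta)$. In \emph{truncated} beta regression, this distribution is conditioned on $[t_0,1-t_0]$ for a fixed $t_0\in(0,1/2)$, and that interval is rescaled to the unit interval.

\subsection{Logit-Normal Regression}
The transformed response $\logit Y$ is normal, with mean $\tilde x^\top\theta$ and standard deviation $\exp(\tilde x^\top\eta)$.

\section{Conformal Prediction with Randomized Quantile Residuals}\label{sec:cp}

Fix $\alpha\in(0,1)$ and $\kappa>0$. The positive constants $c,C,n_0$ depend only on the working model, $\alpha$ and $\kappa$, and $c,C$ may change from line to line. We always take $n\ge n_0$.

The sample is divided in advance into a calibration fold $\I_3$ of size $m-1$ and two folds $\I_1,\I_2$ of size at least $n/3$. Here $m=\lfloor c_0n\rfloor$, for a small constant $c_0$ specified below. We call the design \emph{regular} if, for $\I=\I_1$ and for $\I=\I_2$,
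\begin{equation}\label{eq:regular}
\frac1{|\I|}\sum_{i\in\I}\int_0^1\{F(t;\zeta,X_i)-F(t;\zeta',X_i)\}^2dt\ \ge\ \kappa\|\zeta-\zeta'\|^2\qquad\text{for all }\zeta,\zeta'\in\Delta .
\end{equation}
The pilot estimate $\hz$ is a measurable minimizer over $\Delta$ of
\[
L(\zeta)=\frac1{|\I_1|}\sum_{i\in\I_1}\int_0^1\bigl(\one\{Y_i\le t\}-F(t;\zeta,X_i)\bigr)^2dt .
\]

\subsection{Unbiased Evaluation of the Model}\label{sec:tokens}

We convert the second fold into random objects called tokens. Under a correct model, a single token estimates the probabilities of a collection of bins without bias, simultaneously at all covariate values, and the estimates are themselves probabilities.

Choose $\gamma\in(0,1/2)$ with $\int_0^\gamma H+\int_{1-\gamma}^1H\le\alpha/4$. The bins $E_1,E_2,\dots$ are, from left to right, $(0,\gamma]$, then $\lceil\sqrt n\rceil$ equal half-open subintervals of $(\gamma,1-\gamma]$, then $(1-\gamma,1)$. Put $P_b(z,x)=\int_{E_b}f(y;z,x)\,dy$. By A1--A2, there is a constant $K_2\ge K\ge1$ such that
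\begin{equation}\label{eq:bins}
\|P_b(\cdot,x)\|\le K_2P_b(\zeta,x),\qquad P_b(\zeta,x)\ge c/\sqrt n\qquad\text{for all $b$, $x$ and $\zeta\in\Delta$.}
\end{equation}

For a regular design, define $M:\Delta_\rho\to\mathbb C^d$ by
\begin{equation}\label{eq:M}
M_j(z)=\frac1{2K_1|\I_2|}\sum_{i\in\I_2}\int_0^1\partial_jF(t;\hz,X_i)\{F(t;z,X_i)-F(t;\hz,X_i)\}\,dt .
\end{equation}
By Lemma~\ref{lem:inverse}, $M$ has a holomorphic local inverse $Z$ with $Z(0)=\hz$, defined on a polydisc whose radius is a constant $R\le1$. For admissible $g$, write $g(Z(u))=\sum_\nu a_\nu(g)u^\nu$, where $\nu$ ranges over $\{0,1,\dots\}^d$. The coefficients are real and $|a_\nu(g)|\le\|g\|R^{-|\nu|}$. Put $\epsilon=R/(3\cdot2^{d+1}K_2)$.

A \emph{token} is a pair $\omega=(\nu,s)$ of a multi-index and a sign $s\in\{-1,1\}$. The value of $g$ at $\omega$ is
\begin{equation}\label{eq:eval}
g[\omega]=g(\hz)+\one\{\nu\ne0\}\,s\,2^d(2\epsilon)^{|\nu|}a_\nu(g).
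\end{equation}
A token with $\nu=0$ is \emph{null}; its value $g(\hz)$ is defined for irregular designs too. The map $g\mapsto g[\omega]$ is linear, preserves constants, and satisfies
\begin{equation}\label{eq:close}
|g[\omega]-g(\hz)|\le2^d(2\epsilon/R)\|g\|=\|g\|/(3K_2).
\end{equation}
Hence, for every token, $k(b\mid\omega,x):=P_b(\cdot,x)[\omega]$ is a probability distribution on the bins, with
\begin{equation}\label{eq:kernel}
\tfrac23P_b(\hz,x)\le k(b\mid\omega,x)\le\tfrac43P_b(\hz,x).
\end{equation}

To generate tokens we use the following result of \citet[Theorem~2 and Proposition~21]{nacu}. Let $J\subset(0,1)$ be a closed interval and let $\psi:J\to(0,1)$ be real analytic. There is a deterministic algorithm that, for every $q\in J$, reads i.i.d.\ Bernoulli$(q)$ bits, stops after $\tau$ of them, and returns a Bernoulli$(\psi(q))$ bit. The tails of $\tau$ decay exponentially, uniformly in $q\in J$.

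Take $J=[\frac12-\frac\epsilon4,\frac12+\frac\epsilon4]$ and $\psi(q)=\frac12+(q-\frac12)/\epsilon$. The resulting \emph{amplifier} turns independent signs of unknown mean $u$, $|u|\le\epsilon/2$, into one sign of mean $u/\epsilon$. By the tail bound, we can fix $\delta\in(0,1)$ such that
\begin{equation}\label{eq:delta}
\sup_{q\in J}\E_q(1+12\delta)^\tau\le2-2^{-1/d},
\end{equation}
and we set $c_0=\delta\log(1+\delta)/24$.

The amplifier needs identically distributed inputs. Algorithm~\ref{alg:tokens} obtains them by sampling the second fold with replacement. When an index is repeated, its response cannot be reused, so the algorithm calls itself to produce a substitute.

\begin{algorithm}[ht]
\caption{Token Generation}\label{alg:tokens}
\begin{algorithmic}[1]
\Procedure{Token}{}
\State Draw $\nu$ with probability $2^{-d-|\nu|}$.
\State For $j=1,\dots,d$, run the amplifier $\nu_j$ times, getting each input from a new call of \textsc{Sign}$(j)$.
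\State Return $(\nu,s)$, where $s$ is the product of the $|\nu|$ outputs.
\EndProcedure
\Procedure{Sign}{$j$}
\State Draw $i$ uniformly from $\I_2$ and $t$ uniformly from $(0,1)$.
\State If $i$ has not been drawn before, set $A=\one\{Y_i\le t\}$.
\State Otherwise, obtain $\omega$ from a new call of \textsc{Token} and set $A=F(t;\cdot,X_i)[\omega]$.
\State Return a random sign with mean $\partial_jF(t;\hz,X_i)\{A-F(t;\hz,X_i)\}/(2K_1)$.
\EndProcedure
\State If the design is regular, call \textsc{Token} $4m$ times and output these $4m$ results.
\State If the design is irregular, or as soon as more than $\delta|\I_2|$ calls of \textsc{Sign} are requested in total, stop and output $4m$ null tokens instead.
\end{algorithmic}
\end{algorithm}

By \eqref{eq:close}, the mean prescribed in \textsc{Sign} always lies in $[-1/2,1/2]$. The \emph{token list} is the output of Algorithm~\ref{alg:tokens} followed by infinitely many null tokens.

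\subsection{Non-Conformity Measures}\label{sec:scores}

Let $(y_1,x_1),\dots,(y_m,x_m)$ be an ordered list of pairs, and let $\xi_1,\dots,\xi_m$ be independent uniform variables on $(0,1)$. We define two kinds of residuals $U_1,\dots,U_m$. Each comes with a partition of the positions $1,\dots,m$ into groups.

\begin{itemize}
\item \textbf{Pooled residuals.} Let $b_i$ be the bin of $y_i$. Name the first $m$ tokens $\omega_{m+1},\dots,\omega_{2m}$. Attach an independent uniform mark $v$ to each remaining token, and cut the remaining list into blocks after each token with $v\le1/2$. For $i\le m$, let $\omega_i$ be the first token $\omega$ of the $i$th block whose mark satisfies
\begin{equation}\label{eq:accept}
v\le\frac{3\,k(b_i\mid\omega,x_i)}{4\,P_{b_i}(\hz,x_i)}.
\end{equation}
Such a token exists because the right side lies in $[1/2,1]$ by \eqref{eq:kernel}. Define
\begin{equation}\label{eq:pooled}
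U_i=\frac1{2m-i+1}\sum_{j=i}^{2m}\Bigl\{\sum_{b<b_i}k(b\mid\omega_j,x_i)+\xi_i\,k(b_i\mid\omega_j,x_i)\Bigr\}.
\end{equation}
All positions form one group. Thus $\Phi^{-1}(U_i)$, with $\Phi$ the standard normal distribution function, is a randomized quantile residual in which an average over tokens replaces the plug-in distribution.

\item \textbf{Local residuals.} Let $\ell=\lfloor(2p)^{-1}\log_2n\rfloor$, $h=2^{-\ell}$ and $B=\lceil h^{-1/3}\rceil$. Partition $\R^p$ into half-open dyadic cubes of side $h$, called cells, and group the positions by the cell of $x_i$. Let $\bar x_i$ be the centre of that cell. Divide $(0,1)$ into $B$ equal bins, with model probabilities $P'_b(z,x)$, and let $b_i$ be the bin of $y_i$. Let $\omega_i$ be the $i$th token. Independently for each $i$, put $b_i'=b_i$ with probability $1-1/B$, and otherwise draw $b_i'$ from the distribution
\begin{equation}\label{eq:redraw}
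b\longmapsto\frac1B+(B-1)\,\{P'_b(\cdot,\bar x_i)-P'_b(\cdot,x_i)\}[\omega_i].
\end{equation}
These weights sum to one. By A1 and \eqref{eq:close} they are at least $1/B-2KBh$, which is positive for $n\ge n_0$. Define $U_i=b_i'+\xi_i$.
\end{itemize}

\subsection{Prediction Interval Construction}

We choose between the two residuals with a goodness-of-fit statistic. For $t\in(0,1)$ and $v\in\R^p$, put $W_i(\zeta)(t,v)=\one\{X_i\le v\}\bigl(\one\{Y_i\le t\}-F(t;\zeta,X_i)\bigr)$, and let
\[
D=\min_{\zeta\in\Delta}\Bigl\|\frac1{|\I_1|}\sum_{i\in\I_1}W_i(\zeta)\Bigr\|_{L^2}^2 ,
\]
where the norm is taken with $t$ uniform and $v$ standard normal.

\begin{algorithm}[ht]
\caption{Conformal Prediction with Randomized Quantile Residuals}\label{alg:cp}
\begin{algorithmic}[1]
\State Compute $\hz$, $D$ and the token list.
\State Select pooled residuals if the design is regular and $D\le n^{-1/2}$, and local residuals otherwise.
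\State Draw $i_0$ uniformly from $\{1,\dots,m\}$ and $\xi_0$ uniformly from $(0,1)$.
\State For each candidate $y$, insert $(y,X_\new)$ at position $i_0$ among the calibration pairs and compute the residuals $U_1(y),\dots,U_m(y)$. Use the same auxiliary variables for all $y$.
\State With $\mathcal G$ the group containing $i_0$, put
\[
Q(y)=\frac{\#\{i\in\mathcal G:U_i(y)<U_{i_0}(y)\}+\xi_0}{\#\mathcal G}.
\]
\State Return $\CI(X_\new)=\{y\in(0,1):\alpha/2\le Q(y)\le1-\alpha/2\}$.
\end{algorithmic}
\end{algorithm}

Since $Q$ is constant on bins, only finitely many candidates are needed. Under a correct model both kinds of residuals give exponentially accurate coverage, so a wrong choice in Step~2 affects only the distance to the oracle interval.

\section{Theoretical Guarantees}\label{sec:theory}

Let $\Psi(\cdot\mid x)$ be the true conditional distribution function of the response, and let
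\[
\CI^*(x)=\{y:\alpha/2\le\Psi(y\mid x)\le1-\alpha/2\}
\]
be the equal-tailed oracle interval. We write $|E|$ for the Lebesgue measure of a set $E\subset(0,1)$ and $\triangle$ for symmetric difference. All probabilities include the randomization in the algorithms.

\begin{proposition}[Marginal validity]\label{prop:marginal}
The function $Q$ is non-decreasing, so $\CI(X_\new)$ is an interval, possibly empty. If the $n+1$ pairs are exchangeable, then
\[
\Pr\{Y_\new\in\CI(X_\new)\}=1-\alpha .
\]
\end{proposition}

The next proposition is the main result. In it, $\Px$ and $\E_{\mathbf x}$ are conditional on $X_1,\dots,X_n,X_\new$.

\begin{proposition}[Exponential conditional validity]\label{prop:main}
Suppose that, given the covariates, the $n+1$ responses are independent with distribution functions $F(\cdot;\zeta^*,X_i)$ for some $\zeta^*\in\Delta$. For every regular design and every value $x$ of $X_\new$, the conditional law of $Q(Y_\new)$ is within $Ce^{-cn}$ of the uniform law in total variation. In particular,
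\begin{equation}\label{eq:main}
\bigl|\Px\{Y_\new\in\CI(x)\}-(1-\alpha)\bigr|\le Ce^{-cn}.
\end{equation}
Moreover,
\begin{equation}\label{eq:eff}
\E_{\mathbf x}|\CI(x)\triangle\CI^*(x)|+\Px\{Y_\new\in\CI(x)\triangle\CI^*(x)\}\le Cn^{-1/2}.
\end{equation}
\end{proposition}

The constants do not depend on $\zeta^*$, on the design or on $x$. In particular, $x$ need not be near any observed covariate. Bound \eqref{eq:eff} excludes the trivial way of attaining exact coverage, which is to choose at random between $(0,1)$ and the empty set.

A one-sided guarantee with no error term follows. Replace $\alpha$ in Step~6 of Algorithm~\ref{alg:cp} by $\alpha-Ce^{-cn}$. Return $(0,1)$ if this number is not positive, if the design is irregular or if $n<n_0$. Under the model, the conditional coverage is then at least $1-\alpha$ for every sample size, design and $x$. It exceeds $1-\alpha$ by $O(e^{-cn})$ for regular designs, and the marginal coverage under exchangeability is still at least $1-\alpha$.

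We next drop the assumption that the model is correct.

\begin{proposition}[Asymptotic conditional validity under misspecification]\label{prop:universal}
Suppose that the pairs are i.i.d.\ from a fixed distribution for which $\Psi(\cdot\mid x)$ is continuous. Then, for almost every $x$ under the law of $X$,
\[
\Pr\{Y_\new\in\CI(x)\triangle\CI^*(x)\mid X_\new=x\}\longrightarrow0,
\]
and consequently $\Pr\{Y_\new\in\CI(x)\mid X_\new=x\}\to1-\alpha$.
\end{proposition}

Here the estimator need not converge, the response need not have a density, and no homogeneity of scores is assumed. The proposition does require identically distributed pairs, whereas \citet{wu} also allow independent pairs with different laws subject to C1--C3.

For the models of Section~\ref{sec:models}, regularity of the design reduces to the usual absence of collinearity.

\begin{proposition}[Beta and logit-normal regression]\label{prop:models}
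Beta, truncated beta and logit-normal regression satisfy A1--A2. For each of them there is $c_*>0$, not depending on $\kappa$, such that \eqref{eq:regular} holds whenever the smallest eigenvalue of $|\I|^{-1}\sum_{i\in\I}\tilde X_i\tilde X_i^\top$ is at least $\kappa/c_*$. If the pairs are i.i.d.\ from the model and the smallest eigenvalue of $\E\tilde X\tilde X^\top$ is at least $2\kappa/c_*$, then \eqref{eq:main} and \eqref{eq:eff} also hold conditionally on $X_\new=x$ alone, uniformly in $x$.
\end{proposition}

Our last result shows that the plug-in residual does not attain \eqref{eq:main} in split conformal prediction, and that no method can improve the order of \eqref{eq:main} under A1--A2. In both parts $p=1$ and the clipping box contains $[0,1]$.

\begin{proposition}[Lower bounds]\label{prop:lower}
\leavevmode
\begin{itemize}
\item[(i)] Consider a correct homoscedastic logit-normal model, with $n$ a multiple of four. Let the training and calibration halves each be equally divided between $x=0$ and $x=1$. Let $p_n(x)$ be the coverage at $x$ of the split conformal interval based on maximum likelihood and the absolute plug-in quantile residual. With $q=\Phi^{-1}(1-\alpha/2)$,
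\[
\liminf_{n\to\infty}\ n\max_{x\in\{0,1/2,1\}}|p_n(x)-(1-\alpha)|\ \ge\ q\,\Phi'(q).
\]
\item[(ii)] Consider truncated beta regression with covariate-dependent precision, with $0$ in the interior of $\Delta$. There are $c,C>0$ such that the following holds for every $n\ge1$, every design in $\{0,1\}^n$ and $X_\new=1/2$. Every possibly randomized prediction set $\CI'$ that satisfies $\E|\CI'\triangle\CI^*(1/2)|\le c$ at $\zeta=0$ has
\[
\sup_{\zeta\in\Delta}\bigl|\mathrm{Pr}_\zeta(Y_\new\in\CI')-(1-\alpha)\bigr|\ge e^{-Cn}.
\]
\end{itemize}
\end{proposition}

Designs that are balanced within each fold are regular for small $\kappa$. For these designs, in the model of part (ii), the best conditional coverage error of a set that converges to the oracle interval is therefore $e^{-\Theta(n)}$. The order is the same whether or not distribution-free marginal validity is required.

\section{Discussion}\label{sec:disc}

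Plug-in residuals carry an estimation error whose distribution varies with the covariate, and a common conformal threshold does not remove its effect. Tokens remove it, except on an event of exponentially small probability. Because the new residuals are still ranked conformally, this costs nothing in marginal validity.

The construction shows what is attainable, and we have not evaluated it numerically. It is randomized, it takes $\Delta$ and $\kappa$ as inputs, and the constant $c_0$ given by the proof is very small. Its endpoints converge at the parametric rate, but we do not claim that they are as stable as those of the plug-in interval. Also, \eqref{eq:main} averages over the training responses, as \eqref{eq:old} does. Coverage given the training data is controlled only at the rate in \eqref{eq:eff}.

Finally, the proof of Proposition~\ref{prop:lower}(ii) uses the truncation. We do not know whether untruncated beta or heteroscedastic logit-normal regression admits a consistent interval with conditional coverage exactly $1-\alpha$ for general designs.

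\appendix
\section{Proof of Technical Results}\label{app}

\subsection{Lemmas}

\begin{lemma}[Local inverse]\label{lem:inverse}
There are constants $R\in(0,1]$ and $\rho_1>0$ with the following property. For every regular design and every $\hz\in\Delta$, there is a holomorphic map $Z:\{u\in\mathbb C^d:\|u\|_\infty<R\}\to\Delta_\rho$, real at real points, such that $Z(M(z))=z$ whenever $\|z-\hz\|\le\rho_1$ and $\|M(z)\|_\infty<R$.
\end{lemma}

\begin{proof}
We have $M(\hz)=0$. The Jacobian of $M$ at $\hz$ is $V=G(\hz)/(2K_1)$, where
\[
G(\zeta)=\frac1{|\I_2|}\sum_{i\in\I_2}\int_0^1\nabla F(t;\zeta,X_i)\nabla F(t;\zeta,X_i)^\top dt .
\]
Letting $\zeta'\to\zeta$ in \eqref{eq:regular} shows that the eigenvalues of $G(\zeta)$ are at least $\kappa$ in the interior of $\Delta$, and hence on all of $\Delta$ by continuity. Thus $\|V^{-1}\|\le2K_1/\kappa$.

Since $|M_j|\le K$ on $\Delta_\rho$, Cauchy's estimate bounds the second derivatives of $M$ by a constant within distance $\rho/2$ of $\hz$. So there is a constant $\rho_1\le\rho/2$ such that $z\mapsto z-V^{-1}M(z)$ is $\frac12$-Lipschitz on the closed ball of radius $\rho_1$ about $\hz$. Put $R=\min\{1,\kappa\rho_1/(4K_1\sqrt d)\}$. For $\|u\|_\infty<R$, the map $z\mapsto z-V^{-1}\{M(z)-u\}$ is a contraction of this ball into itself. Its fixed point $Z(u)$ is the only solution of $M(z)=u$ in the ball. The iterates started at $\hz$ are holomorphic in $u$, are real for real $u$, and converge uniformly. Hence $Z$ has the same two properties.
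\end{proof}

The map $M$ is Lipschitz on $\Delta$, uniformly in the design and in $\hz$. We can therefore fix a constant $r\in(0,\rho_1]$ such that $\|M(\zeta)\|_\infty\le\epsilon/2$ for all $\zeta\in\Delta$ with $\|\zeta-\hz\|\le r$. The next three lemmas are in the setting of Proposition~\ref{prop:main}, with the covariates fixed and the design regular.

\begin{lemma}[Pilot estimate]\label{lem:pilot}
We have $\Px(\|\hz-\zeta^*\|>r)\le Ce^{-cn}$.
\end{lemma}

\begin{proof}
The difference $\E_{\mathbf x}L(\zeta)-\E_{\mathbf x}L(\zeta^*)$ equals the left side of \eqref{eq:regular} with $\I=\I_1$ and $\zeta'=\zeta^*$. Since $L(\hz)\le L(\zeta^*)$, the event in question implies $\sup_\Delta|L-\E_{\mathbf x}L|\ge\kappa r^2/2$. The summands of $L$ are independent, lie in $[0,1]$ and are uniformly Lipschitz in $\zeta$. Hence $|L-\E_{\mathbf x}L|\ge\kappa r^2/4$ at some point of a fixed finite net of $\Delta$. Hoeffding's inequality and a union bound finish the proof.
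\end{proof}

In Lemmas~\ref{lem:tokens} and~\ref{lem:residuals} we also condition on the first fold, and assume that $\|\hz-\zeta^*\|\le r$. Put $u=M(\zeta^*)$, so that $\|u\|_\infty\le\epsilon/2$ and $Z(u)=\zeta^*$. Let $\pi$ be the law of a token $(\nu,s)$ for which $\nu$ has probability $2^{-d-|\nu|}$ and $\E(s\mid\nu)=(u/\epsilon)^\nu$. By \eqref{eq:eval}, every admissible $g$ satisfies
\begin{equation}\label{eq:unbiased}
\int g[\omega]\,\pi(d\omega)=g(\hz)+\sum_{\nu\ne0}a_\nu(g)u^\nu=g(Z(u))=g(\zeta^*).
\end{equation}

\begin{lemma}[Token distribution]\label{lem:tokens}
The law of the output of Algorithm~\ref{alg:tokens} is within $(1+\delta)^{-\delta n/6}$ of $\pi^{\otimes4m}$ in total variation.
\end{lemma}

\begin{proof}
Number the calls of \textsc{Sign} in the order in which they start, and let $n_*=\lfloor\delta|\I_2|\rfloor$. Consider an auxiliary algorithm that never aborts. In it, each call of \textsc{Sign}$(j)$ with number above $n_*$ immediately returns a new independent sign of mean $u_j$. The two algorithms agree unless the auxiliary one makes more than $n_*$ calls. We analyse the auxiliary algorithm. The \emph{past} at a given moment consists of all random variables drawn and all responses read before then.

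Say that call $l$ is \emph{good} if the following hold conditionally on the past at its start, on the event that the call takes place. It ends almost surely. Its output has mean $u_j$, where $j$ is its argument. The number $N$ of calls of \textsc{Sign} made during it, itself included, satisfies $\E(1+\delta)^N\le(1+\delta)^2$.

\emph{Step 1: one token.} Suppose that \textsc{Token} starts after exactly $l$ calls of \textsc{Sign} have started, and that all calls with number above $l$ are good. We claim that, given the past, it ends almost surely, its output has law $\pi$, and the total number $N'$ of calls of \textsc{Sign} made during it satisfies
\begin{equation}\label{eq:cost}
\E(1+\delta)^{N'}\le2 .
\end{equation}
Each input fed to an amplifier of this \textsc{Token} has the required mean given everything that precedes it. The inputs are therefore distributed as independent signs, which gives termination and the law $\pi$.

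Let $\tau'$ be the number of these inputs, and put $\chi=2-2^{-1/d}$. By \eqref{eq:delta},
\[
\E(1+12\delta)^{\tau'}\le\E\chi^{|\nu|}=(2-\chi)^{-d}=2 .
\]
The value $S$ of an input may be correlated with its cost $N$. However, each value $o\in\{-1,1\}$ has conditional probability at least $1/4$, and $\E\{(1+\delta)^N-1\}\le3\delta$. So, given the past at the start of that input,
\[
\E\bigl[(1+\delta)^N\one\{S=o\}\bigr]\le\Pr(S=o)+3\delta\le(1+12\delta)\Pr(S=o).
\]
Given $\nu$, the arguments requested by \textsc{Token} and the moment at which it stops are determined by the string of inputs. Apply the last inequality successively along each terminating string, starting from its last input. Summing over strings and over $\nu$ gives $\E(1+\delta)^{N'}\le\E(1+12\delta)^{\tau'}\le2$.

\emph{Step 2: all calls are good.} We use backward induction. Calls with number above $n_*$ are good by definition. Let $l\le n_*$, suppose that all later calls are good, and condition on the past and on the pair $(i,t)$ drawn by call $l$. If $i$ is new, then $Y_i$ has not been read and still has its original law, so $\E A=F(t;\zeta^*,X_i)$. If $i$ is repeated, the same identity follows from Step~1 and \eqref{eq:unbiased}. In both cases the call ends almost surely. Averaging over $(i,t)$ and using \eqref{eq:M}, its output has mean $M_j(\zeta^*)=u_j$.

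Given the past, the probability of a repeated index is at most $(l-1)/|\I_2|\le\delta$. By \eqref{eq:cost},
\[
\E(1+\delta)^N\le(1+\delta)\{(1-\delta)+2\delta\}=(1+\delta)^2 .
\]
Thus call $l$ is good.

\emph{Step 3: the budget.} Step~1 now applies to each of the $4m$ outermost calls of \textsc{Token}. Their outputs are therefore i.i.d.\ with law $\pi$, and their total cost $N''$ satisfies $\E(1+\delta)^{N''}\le2^{4m}$. The choice of $c_0$ gives $2^{4m}\le(1+\delta)^{\delta n/6}$. Since $N''>n_*$ implies $N''>\delta n/3$, Markov's inequality gives $\Pr(N''>n_*)\le(1+\delta)^{-\delta n/6}$.
\end{proof}

The \emph{ideal experiment} is Algorithm~\ref{alg:cp} with the token list replaced by an infinite i.i.d.\ sequence from $\pi$. This sequence is independent of the calibration responses, the test response and the other auxiliary variables.

\begin{lemma}[Residual distribution]\label{lem:residuals}
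In the ideal experiment, condition on $i_0$ and put $U_i=U_i(Y_\new)$. The pooled residuals are i.i.d.\ uniform, and the tokens $\omega_1,\dots,\omega_{2m}$ that define them are i.i.d.\ with law $\pi$. The local residuals are i.i.d.\ within each group, with a continuous law. In both cases $Q(Y_\new)$ is uniform.
\end{lemma}

\begin{proof}
\emph{Pooled residuals.} The marked blocks are i.i.d.\ and independent of the responses. Rule \eqref{eq:accept} is rejection sampling with proposal $\pi$. Ending a block at the first mark $v\le1/2$ does not affect the result, because that token is always acceptable. By \eqref{eq:unbiased}, the law of $\omega_i$ given $b_i=b$ is therefore
\[
\frac{k(b\mid\omega,x_i)}{P_b(\zeta^*,x_i)}\,\pi(d\omega).
\]
As $\Pr(b_i=b)=P_b(\zeta^*,x_i)$, the pair $(\omega_i,b_i)$ has law $\pi(d\omega)k(b\mid\omega,x_i)$. These pairs are independent of each other and of $\omega_{m+1},\dots,\omega_{2m}$. Hence $\omega_1,\dots,\omega_{2m}$ are i.i.d., and given all of them the $b_i$ are independent with laws $k(\cdot\mid\omega_i,x_i)$.

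Let $\mathcal F_i$ be generated by $(\omega_j,b_j,\xi_j)_{j<i}$ and the unordered multiset $\{\omega_i,\dots,\omega_{2m}\}$. Given $\mathcal F_i$, the token $\omega_i$ is a uniform draw from this multiset. So $b_i$ has conditional law
\[
\frac1{2m-i+1}\sum_{j=i}^{2m}k(\cdot\mid\omega_j,x_i).
\]
Formula \eqref{eq:pooled} is the randomized probability integral transform of $b_i$ under this law. Thus $U_i$ is uniform given $\mathcal F_i$. Since $U_1,\dots,U_{i-1}$ are $\mathcal F_i$-measurable, the residuals are i.i.d.\ uniform.

\emph{Local residuals.} Different positions use independent responses and tokens, so the $b_i'$ are independent. By \eqref{eq:redraw} and \eqref{eq:unbiased},
\begin{align*}
\Pr(b_i'=b)&=\Bigl(1-\frac1B\Bigr)P'_b(\zeta^*,x_i)+\frac1{B^2}+\frac{B-1}B\{P'_b(\zeta^*,\bar x_i)-P'_b(\zeta^*,x_i)\}\\
&=\Bigl(1-\frac1B\Bigr)P'_b(\zeta^*,\bar x_i)+\frac1{B^2}.
\end{align*}
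This depends on $i$ only through its cell, and adding $\xi_i$ makes the law continuous.

In both cases the rank of $U_{i_0}$ in $\mathcal G$ is uniform and independent of $\xi_0$, so $Q(Y_\new)$ is uniform.
\end{proof}

\subsection{Proof of Proposition \ref{prop:marginal}}

\paragraph{Monotonicity.} It suffices to show that $U_{i_0}(y)-U_i(y)$ is non-decreasing in $y$ for each $i\ne i_0$. For local residuals this is immediate, since $U_{i_0}(y)$ is non-decreasing and the other residuals do not depend on $y$.

For pooled residuals, the blocks do not depend on $y$. So $y$ affects only $b_{i_0}$ and $\omega_{i_0}$. Move $y$ from one bin to the next, first holding $\omega_{i_0}$ fixed. By \eqref{eq:bins} and \eqref{eq:kernel}, $U_{i_0}$ increases by at least $c/\sqrt n$, and the other residuals do not change. Now update $\omega_{i_0}$. Each residual is an average of more than $m$ terms in $[0,1]$, at most one of which changes, so it moves by at most $1/m$. The difference therefore increases by at least $c/\sqrt n-2/m$, which is positive for $n\ge n_0$.

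\paragraph{Coverage.} Let $\mathcal S$ consist of the first two folds and the ordered list of $m$ pairs obtained with $y=Y_\new$. By exchangeability, the law of $\mathcal S$ given $i_0$ does not depend on $i_0$. The residuals and the partition into groups are functions of $\mathcal S$ and of auxiliary variables other than $(i_0,\xi_0)$. They are therefore independent of $(i_0,\xi_0)$. The residuals are almost surely distinct, since $U_i$ is strictly increasing in $\xi_i$ and no other residual involves $\xi_i$. Given the residuals, the partition and $\mathcal G$, the position $i_0$ is uniform on $\mathcal G$. Hence $Q(Y_\new)$ is uniform on $(0,1)$. \qed

\subsection{Proof of Proposition \ref{prop:main}}

\paragraph{Coverage.} By Lemma~\ref{lem:pilot}, at a cost of $Ce^{-cn}$ we may condition on a first fold with $\|\hz-\zeta^*\|\le r$. This also fixes the choice of residuals. The output of Algorithm~\ref{alg:tokens} is then independent of the calibration and test responses. By Lemma~\ref{lem:tokens}, it can be coupled to equal the first $4m$ ideal tokens, except with probability $e^{-cn}$.

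Local residuals use only $m$ tokens. Pooled residuals use more than $4m$ only if fewer than $m$ of the first $3m$ marks are at most $1/2$. By Hoeffding's inequality, this has probability at most $e^{-m/6}$. Thus the actual and ideal experiments produce the same function $Q$, except with probability $Ce^{-cn}$. Lemma~\ref{lem:residuals} now gives the total variation bound and \eqref{eq:main}.

\paragraph{Distance to the oracle.} The $W_i(\zeta^*)$ are independent and centred, with norm at most one. So $\E_{\mathbf x}D\le3/n$, and local residuals are selected with probability at most $3n^{-1/2}$. Both losses in \eqref{eq:eff} are bounded by one. It is therefore enough to consider pooled residuals in the ideal experiment, given $i_0$.

Write $F^*=F(\cdot;\zeta^*,x)$. Let $\omega_j$ and $U_i$ be the tokens and residuals computed with $y=Y_\new$. Let $d_m$ be the Kolmogorov distance between the empirical distribution of $U_1,\dots,U_m$ and the uniform law. By Lemma~\ref{lem:residuals} and the Dvoretzky--Kiefer--Wolfowitz inequality, $\E d_m^2\le C/m$. For every candidate $y$ and every $i\ne i_0$, we have $|U_i(y)-U_i|\le1/m$. Consequently,
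\[
|Q(y)-U_{i_0}(y)|\le d_m+2/m .
\]

Suppose that $y$ lies in a bin $(t',t'']\subset(\gamma,1-\gamma]$. For $t\in\{t',t''\}$, let $\bar F(t)$ be the average of $F(t;\cdot,x)[\omega_j]$ over $i_0\le j\le2m$. By \eqref{eq:pooled},
\[
\bar F(t')-1/m\le U_{i_0}(y)\le\bar F(t'')+1/m .
\]
Each $\bar F(t)$ is an average of more than $m$ i.i.d.\ variables in $[0,1]$ with mean $F^*(t)$. Also $F^*(t'')-F^*(t')\le Cn^{-1/2}$. It follows that
\begin{equation}\label{eq:mse}
\E\{Q(y)-F^*(y)\}^2\le C/n,\qquad y\in(\gamma,1-\gamma].
\end{equation}

Both endpoints of $\CI^*(x)$ lie in $(\gamma,1-\gamma)$, where the density of $F^*$ is bounded above and below. For $y\in(\gamma,1-\gamma]$, let $a(y)$ be the distance from $y$ to the nearer endpoint. If $y\in\CI(x)\triangle\CI^*(x)$, then $|Q(y)-F^*(y)|\ge c\,a(y)$. By \eqref{eq:mse}, this has probability at most $\min\{1,C/(na(y)^2)\}$. The integral of this bound over $(\gamma,1-\gamma]$, against either $dy$ or $dF^*$, is at most $Cn^{-1/2}$.

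The two outer bins do not meet $\CI^*(x)$. If $\CI(x)$ meets $(0,\gamma]$, monotonicity gives $Q(y')\ge\alpha/2$ at the point $y'\in(\gamma,1-\gamma)$ where $F^*(y')=\alpha/3$. By \eqref{eq:mse}, this has probability at most $C/n$. The right outer bin is treated in the same way. Since $\CI(x)$ is independent of $Y_\new$ given the covariates, Fubini's theorem gives both bounds in \eqref{eq:eff}. \qed

\subsection{Proof of Proposition \ref{prop:universal}}

\paragraph{Local residuals are always consistent.} Let $Q^{\rm loc}$ and $\CI^{\rm loc}$ be computed with local residuals, regardless of Step~2. Let $A_\ell(x)$ be the cell of $x$, and let $\Psi_\ell$ be the distribution function of $Y$ given $X\in A_\ell(x)$. Almost every $x$ has the following two properties.

First, $\sup_t|\Psi_\ell(t)-\Psi(t\mid x)|\to0$. Indeed, martingale convergence along the dyadic partitions gives convergence at all rational $t$. Monotonicity and the continuity of the limit make the convergence uniform.

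Second, $m\Pr\{X\in A_\ell(x)\}\to\infty$. In each unit cube of the integer lattice, the cells of probability less than $\ell^{-2}2^{-\ell p}$ have total probability at most $\ell^{-2}$. By the Borel--Cantelli lemma, for almost every $x$ we eventually have $\Pr\{X\in A_\ell(x)\}\ge\ell^{-2}2^{-\ell p}\ge\ell^{-2}n^{-1/2}$.

Fix such an $x$. The number $N$ of calibration points in its cell tends to infinity in probability. Given which points these are, their responses are i.i.d.\ from $\Psi_\ell$. Their empirical distribution function $\widehat\Psi$ therefore converges uniformly to $\Psi(\cdot\mid x)$ in probability. Let $N'$ be the number of these points whose bin is redrawn. Since $B\to\infty$, we have $N'/N\to0$ in probability, and the test bin is kept with probability tending to one. When it is kept and $y$ is in the $b$th bin,
\[
\widehat\Psi\Bigl(\frac{b-1}B\Bigr)-\frac{N'+1}N\le Q^{\rm loc}(y)\le\widehat\Psi\Bigl(\frac bB\Bigr)+\frac{N'+1}N ,
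\]
whatever the tokens are. By uniform continuity, $e_n:=\sup_y|Q^{\rm loc}(y)-\Psi(y\mid x)|\to0$ in probability.

If $y\in\CI^{\rm loc}(x)\triangle\CI^*(x)$, then $\Psi(y\mid x)$ is within $e_n$ of $\alpha/2$ or $1-\alpha/2$. Given $X_\new=x$, the variable $\Psi(Y_\new\mid x)$ is uniform and independent of $e_n$. Hence
\begin{equation}\label{eq:loc}
\Pr\{Y_\new\in\CI^{\rm loc}(x)\triangle\CI^*(x)\mid X_\new=x\}\le4\,\E e_n\longrightarrow0 .
\end{equation}

\paragraph{Correct model.} Suppose that, for some $\zeta^*\in\Delta$, $\Psi(\cdot\mid x)=F(\cdot;\zeta^*,x)$ for almost every $x$. For regular designs we apply \eqref{eq:eff}. For irregular designs, $\CI=\CI^{\rm loc}$. The probability in the proposition is therefore at most $Cn^{-1/2}+4\E e_n$.

\paragraph{Misspecified model.} Suppose that there is no such $\zeta^*$. For each $\zeta$, the function $\E W_1(\zeta)$ is then the difference of two distinct joint distribution functions. By right-continuity it is non-zero on a box of positive volume, so its $L^2$ norm is positive. This norm is continuous in $\zeta$ and thus has a positive minimum on $\Delta$. At each $\zeta$, the average of the $W_i(\zeta)$ converges to $\E W_1(\zeta)$ in mean square. The $W_i$ are uniformly Lipschitz in $\zeta$, so a finite net gives uniform convergence in probability. Hence $D$ converges in probability to a positive number. Local residuals are therefore selected with probability tending to one, and \eqref{eq:loc} completes the proof. \qed

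\subsection{Proof of Proposition \ref{prop:models}}

Write the density as $f_0(y;v)$, where $v=(\tilde x^\top\theta,\tilde x^\top\eta)$ ranges over a compact rectangle $\Lambda\subset\R^2$. On a small complex neighbourhood of $\Lambda$, the beta shape parameters and the normal inverse variance are holomorphic and bounded, with real parts bounded away from zero. There $f_0$ is holomorphic in $v$ and, for some $a>0$, is bounded in modulus by
\[
C\{y(1-y)\}^{a-1}\qquad\text{or}\qquad\frac{C\exp\{-a(\logit y)^2\}}{y(1-y)},
\]
respectively. In the truncated model, the normalizing constant is holomorphic and is positive on $\Lambda$. It is thus bounded away from zero on a small neighbourhood, where $f_0$ is bounded by a constant. On a smaller convex neighbourhood, Cauchy's estimate gives the same envelopes for $\nabla_vf_0$. For small $\rho$, the vector $v$ stays in this neighbourhood when the parameter is in $\Delta_\rho$, and it is uniformly Lipschitz in $x$. This proves A1. Assumption A2 follows from continuity, positivity and compactness.

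Each of the three families is a minimal two-parameter exponential family whose natural parameter is a diffeomorphic function of $v$. Let $F_0$ be its distribution function. The map $v\mapsto F_0(\cdot;v)\in L^2(0,1)$ is continuously differentiable and injective. Its derivative is also injective. Indeed, if $w^\top\nabla_vF_0(\cdot;v)=0$, differentiating in $y$ gives $w^\top\nabla_v\log f_0(\cdot;v)=0$, and minimality forces $w=0$. It follows that, for some $c_*>0$,
\[
\|F_0(\cdot;v)-F_0(\cdot;v')\|_{L^2}^2\ge c_*\|v-v'\|^2\qquad\text{for all }v,v'\in\Lambda .
\]
Otherwise there would be a convergent sequence of pairs along which the ratio of the two norms tends to zero. Distinct limits would contradict injectivity of the map, and a common limit would contradict injectivity of its derivative. Averaging this inequality over $i\in\I$ gives the eigenvalue criterion.

For i.i.d.\ covariates, apply Hoeffding's inequality to the bounded entries of $\tilde X_i\tilde X_i^\top$. It shows that the design is irregular with probability at most $Ce^{-cn}$. Averaging \eqref{eq:main} and \eqref{eq:eff} over the design proves the last assertion. \qed

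\subsection{Proof of Proposition \ref{prop:lower}}

\paragraph{Part (i).} Work on the logit scale. By scale equivariance, take the true variance to be one. The absolute quantile residual is the absolute raw residual divided by a common estimated scale. The interval is therefore the fitted mean plus or minus $\widehat q$, the $\lceil(1-\alpha)(n/2+1)\rceil$th smallest absolute raw calibration residual.

The errors $e_0,e_1$ of the fitted mean at $0$ and $1$ are independent $N(0,4/n)$ variables, and the error at $1/2$ is $e_{1/2}=(e_0+e_1)/2$. The absolute calibration residuals differ from i.i.d.\ half-normal variables by at most $\max(|e_0|,|e_1|)$, so $\widehat q\to q$ in probability.

Put $T(a,e)=\Phi(e+a)-\Phi(e-a)$, so that $p_n(x)=\E T(\widehat q,e_x)$. By Taylor's theorem,
\[
p_n(0)+p_n(1)-2p_n(1/2)=\E\Bigl[\frac{(e_1-e_0)^2}4\,\partial_e^2T(\widehat q,\tilde e)\Bigr]
\]
for some $\tilde e$ between $e_0$ and $e_1$. The second factor is bounded and converges in probability to $-2q\Phi'(q)$. The variable $n(e_1-e_0)^2/4$ has a fixed law with mean $2$. Hence $n$ times the left side tends to $-4q\Phi'(q)$. The absolute value of the left side is at most four times the maximum in the statement, which proves the claim.

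\paragraph{Part (ii).} Undo the rescaling, so that responses lie in $[t_0,1-t_0]$. Put $w(y)=\sqrt{y(1-y)}$. For every real $\phi$, including $\phi\le0$, let $f_\phi$ be the density on this interval proportional to $w^{\phi-2}$. Choose $z_0\in(0,1)$ such that the parameter with $\theta=0$ and $\eta=(0,2\log z)$ lies in $\Delta$ for all $z\in S:=[z_0,1]$. For this parameter, the response densities at $x=0,1/2,1$ are $f_1,f_z,f_{z^2}$. These densities define an experiment for every real $z$. Let $e(z)$ be the coverage of $\CI'$ in that experiment minus $1-\alpha$.

Let $\beta(y_1,\dots,y_n,y)\in[-1,1]$ be the probability that $y\in\CI'$ given the training responses, minus $1-\alpha$. Define
\[
\Gamma(z)=\int\beta(y_1,\dots,y_n,y)\,w(y)^{z-2}\prod_{i:X_i=0}w(y_i)^{-1}\prod_{i:X_i=1}w(y_i)^{z^2-2}\,dy_1\cdots dy_n\,dy .
\]
Since $\log w$ is bounded, $\Gamma$ is entire. Moreover, there is a constant $C_1>1$ such that $|\Gamma(z)|\le C_1^{n+1}$ for $|z|\le2$, and
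\[
C_1^{-(n+1)}|e(z)|\le|\Gamma(z)|\le C_1^{n+1}|e(z)|\qquad\text{for }z\in[-1,1].
\]

We next bound $|e(-1)|$ from below. The training data have the same law at $z=-1$ as at $z=1$, which corresponds to $\zeta=0$. The oracle interval at $z=1$ is symmetric about $1/2$, so it has the form $\{w\ge w_0\}$. The ratio $f_{-1}/f_1$ is a strictly decreasing function of $w$. This interval therefore has $f_{-1}$-probability $1-\alpha-2c_1$ for some $c_1>0$. As $f_{-1}$ is bounded, the hypothesis on $\CI'$ with $c$ small enough gives $|e(-1)|\ge c_1$.

Finally, the two-constants theorem \citep[Section~4.3]{ransford} states that
\[
|\Gamma(-1)|\le\Bigl(\max_S|\Gamma|\Bigr)^{\vartheta}\Bigl(\max_{|z|\le2}|\Gamma|\Bigr)^{1-\vartheta},
\]
where $\vartheta\in(0,1)$ is the harmonic measure of $S$ at $-1$ in the domain $\{|z|<2\}\setminus S$. Combining these bounds gives $\max_S|e|\ge\bigl(c_1C_1^{-2(n+1)}\bigr)^{1/\vartheta}\ge e^{-Cn}$. \qed

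\end{document}
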